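# A function-value proof of convergence of the smoothing gradient descent algorithm for composite sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The capped-$\ell_1$ penalty of $Wx$ is a continuous substitute for the composite cardinality $\|Wx\|_0$. Yang, Pan and Wan minimize its sum with a nonsmooth convex loss by a smoothing gradient descent (SGD) algorithm. Their main theorem states that the iterates at which the smoothing parameter is reduced can accumulate only at lifted stationary points. First, we prove this theorem by evaluating the subproblem at one comparison point. The proof needs no estimate of the step length and no limit of gradients or subgradients. Second, we show that the whole sequence converges to a lifted stationary point as soon as it has an accumulation point. Both results hold for every matrix $W$ and every cap parameter.

**Keywords:** composite sparsity; capped-$\ell_1$ penalty; smoothing method; lifted stationary point

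**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1. Introduction

Many signals become sparse only after a linear transformation. This leads to the problem

$$\min_{x\in\Omega}\ f(x)+\lambda\|Wx\|_0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\lambda>0$, $W\in\mathbb R^{p\times n}$ has rows $W_1,\dots,W_p$, and $\Omega=\{x: l\le Wx\le u\}$ is nonempty. For $\nu>0$, the capped-$\ell_1$ relaxation of (1.1) is

$$\min_{x\in\Omega}\ F(x):=f(x)+\lambda\Phi(Wx),\qquad \Phi(Wx):=\sum_{i=1}^p\min\Big\{1,\frac{|W_ix|}{\nu}\Big\}. \tag{1.2}$$

For $W=I$, W. Bian and X. Chen [2] introduced a smoothing proximal gradient algorithm for (1.2) and proved that it converges to a lifted stationary point. J. Zhang et al. [3] added extrapolation. W. Yang, L. Pan and J. Wan [1] carried the method of [2] over to matrices of full column rank, under the name SGD. Their main result, [1, Theorem 3.5], is the subject of this paper. More recently, W. Bian et al. [4] treated the unconstrained problem for matrices of full row rank by a different method, an accelerated proximal ADMM.

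The proofs of [1, Theorem 3.5] and [3, Theorem 3.6] build on [2] and follow the same plan. Strong convexity of the subproblem gives a sufficient decrease inequality, which shows that the relevant steps are small compared with the smoothing parameter. One then passes to the limit in the optimality condition of the subproblem, using gradient consistency for the loss and upper semicontinuity for the subdifferential of the penalty.

In this paper, we replace these steps by one comparison of function values. The smoothing parameter $\mu_k$ is reduced only when an iteration gains less than $\alpha\mu_k^2$. Since the iteration solves its subproblem, moving the fraction $\mu_k^{3/2}$ of the way toward any feasible point cannot gain much either. By convexity, the current iterate then nearly minimizes the current convex piece of $F$. This gives Theorem 3.3, which is [1, Theorem 3.5] with fewer hypotheses. The abstract of [1] states the conclusion for accumulation points of the whole sequence, whereas the proof there treats a subsequence. Theorem 3.4 establishes the broader statement, together with convergence of the iterates.

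Our tools have precedents. Comparison with a point on a segment is used in the complexity analyses of Y. Nesterov [5] and J. Mairal [6]. Passing to the limit in inequalities between surrogate values is standard in majorization-minimization; see M. Razaviyayn et al. [7]. Our contribution is to match the length of the segment to the test that updates $\mu_k$. Theorem 3.4 extends the convergence theorem of [2] to general $W$. Its proof takes the three-point inequality and the summability of $\mu_k^2$ from [1, 2], and combines them with the localization to active pieces used by M. K. Tam [8], M. N. Dao and M. K. Tam [9], and J. H. Alcantara and C.-P. Lee [10]. We prove everything we need beyond textbook convex analysis.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$. The norm $\|\cdot\|$ is Euclidean, $\partial$ is the convex subdifferential, and $N_\Omega(x)$ is the normal cone of $\Omega$ at $x$.

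## 2. The continuous relaxation of problem (1.1)

Only the hypotheses stated with (1.1) and (1.2) are in force. In particular, $f$ is continuous and $\Omega$ is closed and convex. We do not need the further assumptions of [1] that $f$ is Lipschitz on $\Omega$ and bounded below, that $W$ has full column rank, and that $\nu$ is small.

### 2.1. Lifted stationary points

Let $\theta_1(t)=0$, $\theta_2(t)=t/\nu-1$ and $\theta_3(t)=-t/\nu-1$, so that $\min\{1,|t|/\nu\}=|t|/\nu-\max_j\theta_j(t)$. For $d\in\{1,2,3\}^p$, put

$$\Phi^d(Wx):=\sum_{i=1}^p\Big(\frac{|W_ix|}{\nu}-\theta_{d_i}(W_ix)\Big),\qquad F^d(x):=f(x)+\lambda\Phi^d(Wx).$$

These functions are convex and continuous, and $\Phi=\min_d\Phi^d$. The set of pieces active at $x$ is

$$D(x):=\{d:F^d(x)=F(x)\}=\{d:\theta_{d_i}(W_ix)=\max_j\theta_j(W_ix)\text{ for all }i\}.$$

**Definition 2.1** ([1, 11]). A point $\bar x\in\Omega$ is a *lifted stationary point* of (1.2) if, for some $d\in D(\bar x)$,

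$$\lambda\sum_{i=1}^p\theta_{d_i}'(W_i\bar x)W_i^\top\in\partial f(\bar x)+\frac{\lambda}{\nu}\sum_{i=1}^pW_i^\top\,\partial|\cdot|(W_i\bar x)+N_\Omega(\bar x).$$

By the sum and chain rules for finite convex functions [12, Theorems 23.8 and 23.9], this inclusion reads $0\in\partial F^d(\bar x)+N_\Omega(\bar x)$. That is the optimality condition for $F^d$ on $\Omega$ [12, Theorem 27.4]. Hence

$$\bar x\text{ is lifted stationary}\iff \bar x\in\arg\min_\Omega F^d\ \text{ for some }d\in D(\bar x). \tag{2.1}$$

### 2.2. On the relation between problems (1.1) and (1.2)

We make no use of the lower bound property [1, Lemma 2.3] or the exactness theorem [1, Theorem 2.5]. In fact, both can fail when $p>n$.

**Example 2.2.** Take $n=1$, $W=(1,\tfrac1{10})^\top$, $f(x)=|x-\tfrac32|$, $\lambda=1$, $\nu=\tfrac12$ and $u=-l=(10,10)^\top$. Then $f$ has Lipschitz constant $L_f=1$, and the smallest singular value of $W$ is $\sigma_{\min}(W)=\sqrt{1.01}$. The conditions $\nu<\lambda\sigma_{\min}(W)/L_f\le10$ required in [1] therefore hold.

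The objective of (1.1) equals $1.5$ at $0$ and is at least $2$ elsewhere, so $0$ solves (1.1). It does not solve (1.2), because $F(\tfrac32)=1.3<1.5=F(0)$. Moreover, $\bar x=\tfrac32$ is lifted stationary with $d=(2,1)$, although $0<W_2\bar x<\nu$.

The example does not affect the validity of the convergence theorem, which concerns (1.2) alone.

## 3. The SGD algorithm and its convergence

We first recall the smoothing framework and the algorithm of [1], and then prove the two theorems.

### 3.1. Smoothing functions

**Definition 3.1** ([1, 2]). A *smoothing function* of $f$ is a function $\tilde f:\mathbb R^n\times[0,\bar\mu]\to\mathbb R$, continuously differentiable in $x$ for $\mu>0$, with the following properties for some $\kappa,L>0$ and all $x\in\Omega$:

- (i) $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$;
- (ii) $\tilde f(\cdot,\mu)$ is convex on $\Omega$ for $\mu>0$;
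- (iii) all limits of $\nabla\tilde f(z,\mu)$ as $z\to x$ and $\mu\downarrow0$ lie in $\partial f(x)$;
- (iv) $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$ for $\mu,\mu'\in[0,\bar\mu]$;
- (v) $\nabla\tilde f(\cdot,\mu)$ is $(L/\mu)$-Lipschitz on $\Omega$ for $\mu>0$.

Property (iii) will not be used. Letting $\mu'\downarrow0$ in (iv) gives

$$|\tilde f(x,\mu)-f(x)|\le\kappa\mu\qquad(x\in\Omega,\ 0<\mu\le\bar\mu). \tag{3.1}$$

### 3.2. The algorithm

At iteration $k$, the smoothed convex piece, its model and the merit value are

$$\begin{aligned}
H_k(x)&:=\tilde f(x,\mu_k)+\lambda\Phi^{d^k}(Wx),\\
G_k(x)&:=\tilde f(x^k,\mu_k)+\langle\nabla\tilde f(x^k,\mu_k),x-x^k\rangle+\frac{\gamma_k}{2\mu_k}\|x-x^k\|^2+\lambda\Phi^{d^k}(Wx),\\
E_k&:=\tilde f(x^k,\mu_{k-1})+\lambda\Phi(Wx^k)+\kappa\mu_{k-1}.
\end{aligned}$$

**Algorithm 1** (SGD [1]). Choose $x^0\in\Omega$, $\mu_{-1}=\mu_0\in(0,\bar\mu]$, $\rho>1$, $\sigma>\frac12$, $\alpha>0$ and $0<\underline\gamma\le\bar\gamma$. For $k=0,1,\dots$:

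- **Step 1.** Pick $\gamma_k\in[\underline\gamma,\bar\gamma]$. Let $d_i^k$ be $1$, $2$ or $3$ according as $|W_ix^k|<\nu$, $W_ix^k\ge\nu$ or $W_ix^k\le-\nu$. Thus $d^k\in D(x^k)$.
- **Step 2.** Compute $\hat x=\arg\min_\Omega G_k$. If $H_k(\hat x)\le G_k(\hat x)$, set $x^{k+1}=\hat x$. Otherwise replace $\gamma_k$ by $\rho\gamma_k$ and repeat this step.
- **Step 3.** If $E_{k+1}-E_k\le-\alpha\mu_k^2$, set $\mu_{k+1}=\mu_k$. Otherwise set $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

From now on, $\gamma_k$ and $G_k$ refer to the accepted trial in Step 2. By (v), we have $H_k\le G_k$ on $\Omega$ once $\gamma_k\ge L$. So Step 2 terminates, and

$$\underline\gamma\le\gamma_k\le\hat\gamma:=\max\{\bar\gamma,\rho L\}.$$

By induction $\mu_k\ge\mu_0(k+1)^{-\sigma}$, so $\{\mu_k\}$ is nonincreasing. Let

$$\mathcal P^s:=\{k\in\mathbb N:\mu_{k+1}\ne\mu_k\}.$$

Step 3 shows that $\mu_k\to0$ if and only if $\mathcal P^s$ is infinite.

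### 3.3. Convergence analysis

**Lemma 3.2.** For all $k\in\mathbb N$ and $y\in\Omega$,

$$E_{k+1}-\kappa\mu_k\le G_k(x^{k+1})\le G_k(y)\le H_k(y)+\frac{\gamma_k}{2\mu_k}\|y-x^k\|^2, \tag{3.2}$$

$$E_k-\kappa\mu_k\ge H_k(x^k). \tag{3.3}$$

*Proof.* Since $\Phi\le\Phi^{d^k}$ and $x^{k+1}$ was accepted, $E_{k+1}-\kappa\mu_k\le H_k(x^{k+1})\le G_k(x^{k+1})$. The other two inequalities in (3.2) are the minimality of $x^{k+1}$ and the tangent inequality for the convex function $\tilde f(\cdot,\mu_k)$. Since $d^k\in D(x^k)$, inequality (3.3) reads $\tilde f(x^k,\mu_{k-1})+\kappa(\mu_{k-1}-\mu_k)\ge\tilde f(x^k,\mu_k)$, which follows from (iv). □

**Theorem 3.3.** Every accumulation point $\bar x$ of $\{x^k:k\in\mathcal P^s\}$ is a lifted stationary point of (1.2).

*Proof.* Here $\mathcal P^s$ is infinite, so $\mu_k\to0$. Take $x\in\Omega$ and $k\in\mathcal P^s$ with $\mu_k\le1$, and put

$$t=\mu_k^{3/2},\qquad y=x^k+t(x-x^k)\in\Omega.$$

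The test in Step 3 fails at $k$. Lemma 3.2 and the convexity of $H_k$ therefore give

$$\begin{aligned}
-\alpha\mu_k^2<E_{k+1}-E_k&\le H_k(y)-H_k(x^k)+\frac{\hat\gamma t^2}{2\mu_k}\|x-x^k\|^2\\
&\le t\big(H_k(x)-H_k(x^k)\big)+\frac{\hat\gamma}{2}\mu_k^2\|x-x^k\|^2.
\end{aligned}$$

Dividing by $t$ and applying (3.1), we get

$$F(x^k)=F^{d^k}(x^k)\le F^{d^k}(x)+2\kappa\mu_k+\Big(\alpha+\frac{\hat\gamma}{2}\|x-x^k\|^2\Big)\sqrt{\mu_k}. \tag{3.4}$$

There are finitely many pieces, so $\mathcal P^s$ has a subsequence along which $x^k\to\bar x\in\Omega$ and $d^k$ equals a fixed $d$. In the limit, (3.4) becomes

$$F(\bar x)=F^d(\bar x)\le F^d(x)\qquad\text{for all }x\in\Omega.$$

By (2.1), $\bar x$ is lifted stationary. □

This completes the proof of [1, Theorem 3.5]. The next result removes the restriction to $\mathcal P^s$.

**Theorem 3.4.** If $\{x^k\}_{k\in\mathbb N}$ has an accumulation point $\bar x$, then $x^k\to\bar x$, and $\bar x$ is a lifted stationary point of (1.2).

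*Proof.* Lemma 3.2 with $y=x^k$ gives $E_{k+1}\le E_k$, and (3.1) gives $E_k\ge F(x^k)$. By the continuity of $F$, it follows that $E_k\ge F(\bar x)$ for all $k$. In both cases of Step 3,

$$\mu_{k+1}^2\le\frac{E_k-E_{k+1}}{\alpha}+\frac{\mu_0^2}{(k+1)^{2\sigma}}.$$

Hence $\sum_k\mu_k^2<\infty$. In particular, $\mathcal P^s$ is infinite.

Put $r_k=\|x^k-\bar x\|^2$. The function $G_k$ is strongly convex with modulus $\gamma_k/\mu_k$, and $x^{k+1}$ minimizes it on $\Omega$. Thus

$$G_k(x^{k+1})+\frac{\gamma_k}{2\mu_k}r_{k+1}\le G_k(\bar x).$$

We combine this with the first and last inequalities in (3.2) for $y=\bar x$, and then use (3.1):

$$\frac{\gamma_k}{2\mu_k}(r_{k+1}-r_k)\le H_k(\bar x)-E_{k+1}+\kappa\mu_k\le F^{d^k}(\bar x)-F(\bar x)+2\kappa\mu_k. \tag{3.5}$$

The finitely many strict inequalities $F^d(\bar x)>F(\bar x)$, $d\notin D(\bar x)$, persist near $\bar x$. So there is $\delta>0$ such that $r_k<\delta$ implies $d^k\in D(x^k)\subseteq D(\bar x)$, that is, $F^{d^k}(\bar x)=F(\bar x)$. With $C=4\kappa/\underline\gamma$, inequality (3.5) yields

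$$r_k<\delta\ \Longrightarrow\ r_{k+1}\le r_k+C\mu_k^2. \tag{3.6}$$

Let $0<\varepsilon\le\delta$. Since $\liminf_k r_k=0$, there is $K$ with $r_K+C\sum_{j\ge K}\mu_j^2<\varepsilon$. By (3.6) and induction,

$$r_k\le r_K+C\sum_{j=K}^{k-1}\mu_j^2<\varepsilon\qquad\text{for all }k\ge K.$$

Hence $x^k\to\bar x$. As $\mathcal P^s$ is infinite, Theorem 3.3 applies to $\bar x$. □

**Remark 3.5.** For general $W$, the subproblem in Step 2 is usually solved only approximately. Suppose that each trial point $\hat x\in\Omega$ satisfies just $G_k(\hat x)\le\min_\Omega G_k+\varepsilon_k$, where $\varepsilon_k\ge0$ and $\varepsilon_k\mu_k^{-3/2}\to0$. The facts about $\gamma_k$ and $\mu_k$ in Section 3.2 are unchanged. The middle inequality of (3.2) gains the term $\varepsilon_k$, so the right side of (3.4) gains $\varepsilon_k\mu_k^{-3/2}$. Theorem 3.3 therefore holds for this inexact algorithm as well.

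## 4. Conclusions

The convergence theorem of Yang, Pan and Wan follows from the single estimate (3.4), obtained by testing the subproblem at one point of a segment. The estimate involves only function values, tolerates inexact subproblem solutions, and places no condition on $W$ or $\nu$. With exact subproblem solutions, a short additional argument shows that either $\|x^k\|\to\infty$ or the iterates converge to a lifted stationary point.
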